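\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lead}{\mathrm{lead}}

\title{The Minimax Regret of Non-Stationary A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated A/B test has to track the best of $K$ versions of a system while their rewards change at unknown times. For two versions, $N$ stationary segments, gap $\Delta$ and horizon $T$, Mu\~noz Medina, Vassilvitskii and Yin proved a regret bound of $O(N^2\log^3T/\Delta^3)$. The best known gap-dependent rate, that of AdaNormalHedge, is $O(N\log(KT)/\Delta)$.

We give an algorithm, \emph{Hedge-Until-Beaten}, whose regret bound charges each segment only according to its own length and gap. It needs no knowledge of $T$, $N$ or the gaps. Matching lower bounds show that, for $N\ge2$ and $\Delta$ bounded away from $1$, the minimax regret has order
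$\min\{T,\sqrt{NT\ln K},\frac N\Delta\ln(K+T\Delta^2/N)\}$.
We also find the leading constant: for fixed $K$ and $T\Delta^2/N\to\infty$, each shift costs $(1+o(1))\ln(T\Delta^2/N)/\ln\frac{1+\Delta}{1-\Delta}$.
\end{abstract}

\section{Introduction}

The version of a system that performs best today may not be the best next week. An agent that routes traffic between versions must therefore keep reconsidering its choice. If it reacts too readily it chases noise, and if it reacts too slowly it serves an inferior version after every change.

Mu\~noz Medina, Vassilvitskii and Yin~\cite{mvy} modeled this task as expert learning with piecewise i.i.d.\ rewards. We determine the optimal regret in their model, for any number of versions, and give an algorithm that attains it.

After reviewing earlier work, we define the model in Section~\ref{sec:setup} and the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:analysis} contains the upper and lower bounds, and Section~\ref{sec:comp} compares them with earlier guarantees. All deferred proofs are in the Appendix.

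\subsection{Expert Learning}

Regard each version as an expert. Suppose that rewards are i.i.d.\ on a segment of length $L$ and that the best expert leads the others by $\Delta$ in expectation. A player who knows where the segment begins can achieve regret $O(\min\{\sqrt{L\ln K},\ln K/\Delta\})$ on it~\cite{mg}. The question is how much more the player must pay when the boundaries are hidden.

The Follow-The-Best-Interval algorithm (FTBI) of~\cite{mvy} has regret $O(N^2\log^3T/\Delta^3)$ for $K=2$. AdaNormalHedge (ANH)~\cite{ls} pays $O(\ln(KT)/\Delta)$ per segment. We show that the worst-case extra cost of a long segment is, to first order,
\[
\ln(L\Delta^2)\Big/\ln\frac{1+\Delta}{1-\Delta},
\]
and that the last segment does not incur it. The quantity $L\Delta^2$ counts the statistically distinguishable places at which the segment could have ended. The horizon plays no role.

\subsection{Related work}

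Shifting regret goes back to Herbster and Warmuth~\cite{hw}. For adversarial rewards, the RESET algorithm of Pasteris et al.~\cite{reset} has regret $O(\sum_i\sqrt{L_i\ln K})$ on every partition into segments of lengths $L_i$. This bound does not improve with the gap.

Warmuth and Koolen~\cite{wk} asked for shifting algorithms that also exploit stochastic data. Sani et al.~\cite{snl} gave a tuned solution, and Luo and Schapire~\cite{ls} gave the parameter-free ANH, which is the closest result to ours. Later second-order bounds~\cite{clw,nve} keep a logarithm of the horizon for each shift. So does the bound of Zheng et al.~\cite{zheng}, which pays $\ln K$ only once per distinct best expert. Wei et al.~\cite{whl} bound the regret by the total variance. These last two refinements concern parameters that we do not study. For $N=1$, Mourtada and Ga\"iffas~\cite{mg} proved that the rate $\ln K/\Delta$ is optimal. Gafni et al.~\cite{giz} study multiple change points when a mean is tracked under squared loss.

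Several of our tools are borrowed. Restarting when a stationary guarantee is contradicted is common in bandit problems; see for example~\cite{wl}. Optimizing a penalized partition by dynamic programming is standard in change-point estimation~\cite{jackson}. We pass from variance bounds to gap bounds in the manner of Gaillard et al.~\cite{gse}. Lemma~\ref{lem:Y} is a probabilistic counterpart of the RESET bound and uses a similar tree recursion. The sharp lower bound adapts the change-of-measure argument of quickest detection~\cite{lorden,lai}. The new ingredients are the data-dependent prices of Section~\ref{sec:alg} and their analysis, which assumes nothing about the spacing or detectability of the shifts.

\section{Setup}\label{sec:setup}

There are $K\ge2$ experts. In round $t$ the agent chooses a distribution $p_t$, plays $x_t\sim p_t$, and observes the whole vector $r_t\in[0,1]^K$. The rounds $[1,T]$ are divided into consecutive segments $\T_1,\dots,\T_N$ of lengths $L_1,\dots,L_N$. Reward vectors are independent, and those in $\T_i$ have a common distribution with mean $\mu_i$. The coordinates of a vector may be dependent. Let $k_i^*$ be the best expert on $\T_i$ and let $\Delta_i=\mu_i(k_i^*)-\max_{k\ne k_i^*}\mu_i(k)>0$.

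\begin{definition}
The shifting pseudo-regret is
\[
R_T=\sum_{i=1}^N\sum_{t\in\T_i}\big(\mu_i(k_i^*)-\E[r_t(x_t)]\big).
\]
The minimax regret $R^*(T,N,K,\Delta)$ is the infimum over algorithms of the supremum of $R_T$ over instances with at most $N$ segments and all gaps at least $\Delta$. In this infimum the algorithm may know all four parameters.
\end{definition}

We write $\kappa=\ln(2K)$ and
\[
\lambda(d)=\ln\frac{1+d}{1-d},\qquad \chi(d)=\frac{d}{\lambda(d)},\qquad
\phi_\Delta(n)=\min\Big\{\sqrt{\kappa n},\frac\kappa\Delta\Big\},
\]
with $\lambda(d)=\infty$ and $\chi(d)=0$ for $d\ge1$. The power series of $\lambda$ gives $2d\le\lambda(d)\le 2d/(1-d^2)$ on $(0,1)$. The function $\chi$ is nonincreasing, uniformly continuous and at most $1/2$.

\section{Hedge-Until-Beaten}\label{sec:alg}

For an interval $J$ of rounds let
\[
S(k,J)=\sum_{t\in J}r_t(k),\qquad W(k,J)=S(k,J)-\sum_{t\in J}\langle p_t,r_t\rangle,\qquad W(J)=\max_kW(k,J).
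\]
The numbers $W(k,J)$ are the weights of FTBI, averaged over the agent's draws, and $R_T=\E\sum_iW(k_i^*,\T_i)$.

Our base learner is AdaHedge. It has no parameters and takes $O(K)$ time per round. By the variance bound of de Rooij et al.~\cite{adahedge}, if it is started at the first round of an interval $E$, then for all rewards
\begin{equation}\label{eq:ada}
W(E)\le2\sqrt{v\ln K}+\tfrac43\ln K+2,\qquad v=\sum_{t\in E}\mathrm{Var}_{k\sim p_t}\,r_t(k).
\end{equation}

Hedge-Until-Beaten (HUB) runs AdaHedge until some switching strategy has beaten it by more than the price of that strategy, and then restarts. A strategy cuts the time since the last restart into pieces and follows the best expert on each piece.

Let $\lead(J)$ be the difference between the two largest values of $S(\cdot,J)$. We estimate the gap on $J$ by
\[
d(J)=\max\Big\{\frac{\lead(J)}{|J|},\sqrt{\frac\kappa{|J|}}\Big\}.
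\]
Fix $\eps\in(0,1/2]$ and a constant $A$ that depends only on $\eps$. A strategy pays $a(J)$ for using the piece $J$, and a further $b(J)$ for switching at its end:
\[
a(J)=\frac{A^2\kappa}{d(J)},\qquad
b(J)=\big(\chi(d(J))+\eps\big)\frac{2+\ln(|J|\,d(J)^2)}{d(J)} .
\]
For fixed $|J|$, both prices are positive and decreasing in $d$ on the range $d\ge\sqrt{\kappa/|J|}$.

\begin{algorithm}[h]
\caption{Hedge-Until-Beaten}
\begin{algorithmic}
\STATE Set $s=1$ and start AdaHedge.
\FOR{$t=1,2,\dots$}
\STATE Play the distribution $p_t$ of AdaHedge and observe $r_t$.
\IF{some partition of $[s,t]$ into consecutive intervals $J_1,\dots,J_m$ satisfies (\ref{eq:test})}
\STATE Set $s=t+1$ and restart AdaHedge.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The restart condition is
\begin{equation}\label{eq:test}
\sum_{l=1}^mW(J_l)>\sum_{l=1}^ma(J_l)+\sum_{l=1}^{m-1}b(J_l).
\end{equation}
We call such a partition a \emph{witness}, and we call the intervals between restarts \emph{epochs}. To check the condition, put $U_{s-1}=0$ and $U_t=\max_{s\le u\le t}\{U_{u-1}+(W-a-b)([u,t])\}$. A witness exists exactly when $U_{u-1}+(W-a)([u,t])>0$ for some $u$. With prefix sums, round $t$ takes $O(Kt)$ time, as it does for ANH.

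\paragraph{Remark.} Call the intervals $[i2^j,(i+1)2^j-1]$ with $i\ge1$, $j\ge0$ \emph{dyadic}. \emph{Dyadic HUB} allows only dyadic pieces and omits $b$. It stores the sums and one value of $U$ for each dyadic interval containing $t$. Like FTBI, it therefore takes $O(K\log t)$ time per round.

\section{Analysis}\label{sec:analysis}

Our main upper bound is the following.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$ there are constants $A$ and $C_\eps$, depending only on $\eps$, such that on every instance HUB satisfies
\[
R_T\le\sum_{i=1}^{N-1}\Big(\frac1{\lambda(\Delta_i)}+\frac{2\eps}{\Delta_i}\Big)\ln(1+L_i\Delta_i^2)
+C_\eps\sum_{i=1}^N\min\Big\{\sqrt{L_i\ln K},\frac{\ln K}{\Delta_i}\Big\}.
\]
\end{theorem}

Taking $\eps=1/2$ and using $\ln(1+x)\le\sqrt x$ gives, for a universal constant $C$,
\begin{equation}\label{eq:simple}
R_T\le C\sum_{i=1}^N\min\Big\{\sqrt{L_i\ln K},\frac{\ln(K+L_i\Delta_i^2)}{\Delta_i}\Big\}.
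\end{equation}
In the worst case, neither this order nor the coefficient $1/\lambda$ can be improved.

\begin{theorem}\label{thm:minimax}
Fix $\Delta_0<1$, and let $2\le N\le T$, $K\ge2$ and $0<\Delta\le\Delta_0$.
\begin{enumerate}
\item[(a)] Up to factors depending only on $\Delta_0$,
\[
R^*(T,N,K,\Delta)\asymp\min\Big\{T,\ \sqrt{NT\ln K},\ \frac N\Delta\ln\Big(K+\frac{T\Delta^2}N\Big)\Big\}.
\]
\item[(b)] Along any sequence of parameters with $T\Delta^2/N\to\infty$ and $\ln K=o(\ln(T\Delta^2/N))$,
\[
R^*(T,N,K,\Delta)=(1+o(1))\,\frac{(N-1)\ln(T\Delta^2/N)}{\lambda(\Delta)}.
\]
\end{enumerate}
HUB attains (a), and attains (b) within a factor $1+O(\eps)$, without knowing $T$, $N$ or $\Delta$.
\end{theorem}

For two versions, the optimal order is also available at the running time of FTBI.

\begin{theorem}\label{thm:fast}
Let $K=2$. For suitable universal constants $A$ and $C$, Dyadic HUB satisfies (\ref{eq:simple}).
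\end{theorem}

\subsection{Proof Outline}\label{sec:outline}

We deduce Theorem~\ref{thm:main} from two facts about i.i.d.\ rewards, both proved in the Appendix. The first says that false alarms are cheap. They can be numerous until the gap becomes visible, so it bounds their total cost.

\begin{theorem}\label{thm:stat}
If $A$ is large enough in terms of $\eps$, then on i.i.d.\ rewards with best expert $k^*$ and gap $\Delta$, HUB satisfies, for every $L\ge1$,
\[
\E\max_{0\le t\le L}W(k^*,[1,t])\le114\,\phi_\Delta(L).
\]
\end{theorem}

The second says that a piece has a low price when one of its endpoints is fixed.

\begin{theorem}\label{thm:price}
On i.i.d.\ rewards with gap $\Delta$, for every $L\ge1$,
\begin{align*}
\E\max_{n\le L}a([1,n])&\le C_\eps\phi_\Delta(L),\\
\E\max_{n\le L}b([1,n])&\le\frac{\chi(\Delta)+2\eps}{\Delta}\ln(1+L\Delta^2)+C_\eps\phi_\Delta(L).
\end{align*}
\end{theorem}

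We now prove Theorem~\ref{thm:main}. Truncate the last epoch at $T$. Call an epoch \emph{inner} if it lies within one segment, and \emph{crossing} otherwise.

The inner epochs of $\T_i$, if there are any, are consecutive and begin at the first round of $\T_i$ at which an epoch starts. Whether a round is that round is determined by earlier rewards. From there to the end of $\T_i$, the algorithm is thus a fresh copy of HUB on i.i.d.\ rewards. By Theorem~\ref{thm:stat}, these epochs contribute at most $114\phi_{\Delta_i}(L_i)$ to $R_T$.

Now let $[s,t]$ be a crossing epoch. There was no restart after round $t-1$, so the partition of $[s,t-1]$ induced by the segments is not a witness. The regret of the epoch is therefore at most one plus the price of this partition. Each piece is a prefix or a suffix of its segment, and each piece that pays $b$ is a suffix of some $\T_i$ with $i<N$.

A segment meets at most two crossing epochs, and its last round belongs to only one epoch. Hence it pays $a$ at most twice and $b$ at most once. Theorem~\ref{thm:price} bounds these payments, since it applies to suffixes by time reversal. Finally, there are fewer than $N\le\sum_i\phi_{\Delta_i}(L_i)$ crossing epochs. Adding the contributions and using $\kappa\le2\ln K$ completes the proof.

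\section{Comparisons}\label{sec:comp}

The comparisons below are analytic. We have not optimized $A$ and we report no experiments.

\subsection{AdaNormalHedge and RESET}

Up to a constant, each term of (\ref{eq:simple}) is at most both the ANH rate $\ln(KT)/\Delta_i$ and the RESET rate $\sqrt{L_i\ln K}$. It can be smaller than both by an unbounded factor. Take $K=2$, $\Delta=T^{-1/4}$ and segments of length $\sqrt T\ln^2T$. Both earlier bounds have order $N\ln T/\Delta$, whereas (\ref{eq:simple}) is $O(N\ln\ln T/\Delta)$.

The guarantee of ANH has the advantage of holding on each interval separately, and for rewards that have a gap without being identically distributed. Both earlier algorithms also tolerate adversarial rewards. We can add the latter property by aggregation, in the spirit of~\cite{snl}.

\begin{proposition}\label{prop:both}
Run AdaHedge with HUB and RESET as its two experts. The resulting algorithm satisfies the bound of Theorem~\ref{thm:main} multiplied by $1/(1-\eps)$, with a larger $C_\eps$. On arbitrary rewards, it also satisfies $\sum_lW(J_l)=O(\sum_l\sqrt{|J_l|\ln K})$ for every partition of $[1,T]$ into intervals $J_l$.
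\end{proposition}

\subsection{Follow-The-Best-Interval}

The authors of~\cite{mvy} proposed sharpening the analysis of FTBI. Its quadratic dependence on $N$, however, cannot be removed.

\begin{proposition}\label{prop:ftbi}
For every $n\ge1$ and every deterministic tie-breaking rule, there is an instance with $K=2$, $\Delta=1$, $N\le4n+1$ and $T\le15n^2$ on which FTBI has $R_T\ge n^2$.
\end{proposition}

On this instance the regret of FTBI is linear in $T$, while that of either version of HUB is $O(\sqrt T\log T)$.

\section{Conclusion}

We have determined the minimax shifting pseudo-regret for piecewise i.i.d.\ experts up to constant factors, and its leading constant when segments are long. A restart rule attains both without knowing the horizon, the number of shifts or the gaps. We leave open whether the sharp constant, or the optimal dependence on $K$, can be attained in $O(K\log t)$ time per round.

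\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

In Appendices~\ref{app:stat}--\ref{app:price}, the rewards form an infinite i.i.d.\ sequence with best expert $k^*$ and gap $\Delta$. The letter $C$ denotes universal constants, and $C_\eps$ denotes constants depending only on $\eps$. Put
\[
\nu=\kappa/\Delta^2,\qquad \phi(n)=\phi_\Delta(n)=\sqrt{\kappa\min\{n,\nu\}},\qquad \omega(n)=\min\{1,(\nu/n)^{3/4}\}.
\]
The function $\phi$ is nondecreasing and subadditive. For a partition $J_1,\dots,J_m$ we write $\Phi=\sum_l\phi(|J_l|)$. Let $h$ be the largest power of two not exceeding $\nu$, so that $\kappa/(2\Delta)\le\phi(h)\le\kappa/\Delta$.

Choose $\delta\in(0,\eps/8]$, depending only on $\eps$, such that $|\chi(d)-\chi(d')|\le\eps/2$ whenever $|d-d'|\le\delta$. Set
\[
B=1+\frac2\delta,\qquad \beta=\chi(\Delta)+\frac\eps2,\qquad \theta=\frac{\Delta}{\chi(\Delta)+\eps/4}.
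\]
Since $0\le\chi\le1/2$, we have
\begin{equation}\label{eq:theta}
\Delta\le\theta\le\frac{4\Delta}\eps,\qquad \Big(1+\frac\eps2\Big)\theta\le\lambda(\Delta),\qquad 1+\frac\eps4\le\frac{\theta\beta}\Delta\le2.
\end{equation}
With $\xi(k,J)=S(k,J)-\E S(k,J)$, define
\begin{gather*}
X(J)=\max_kS(k,J)-S(k^*,J),\qquad Z(J)=\max_k\xi(k,J)-\min_k\xi(k,J),\\
F(J)=X(J)+B\,\omega(|J|)Z(J).
\end{gather*}
All three are zero on the empty interval and are subadditive when an interval is cut into parts. Also $0\le X\le Z$ and $W(J)=W(k^*,J)+X(J)$. The noise moves every order statistic of $\E S(\cdot,J)$ by an amount between $\min_k\xi(k,J)$ and $\max_k\xi(k,J)$, so
\begin{equation}\label{eq:lead}
\big|\lead(J)-|J|\Delta\big|\le Z(J).
\end{equation}
Hoeffding's lemma and maximal inequality, applied to each ordered pair of experts, give
\begin{equation}\label{eq:hoef}
\PP\Big\{\max_{t\le n}Z([1,t])>z\Big\}\le K^2e^{-z^2/(2n)},\qquad \E Z([1,n])\le2\sqrt{\kappa n}.
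\end{equation}

We need four lemmas. The last three do not involve $A$ or the algorithm.

\begin{lemma}\label{lem:low}
For every interval $J$ of length $n$,
\[
a(J)\ge(2A-1)\phi(n)-\omega(n)Z(J),\qquad b(J)\ge\frac\beta\Delta\ln^+\frac n\nu-\frac2\delta\,\omega(n)Z(J).
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $Z^*=\sup_n\omega(n)Z([1,n])$ and $F^*=\sup_nF([1,n])$. Then $\E(\Delta Z^*/\kappa)^2\le C$ and $\E e^{\theta F^*}\le e^{C_\eps\kappa}$.
\end{lemma}

\begin{lemma}\label{lem:Y}
Let $Q$ be an interval whose length is a power of two. Let $Y(Q)$ be the maximum of $\sum_J(Z(J)-42\sqrt{\kappa|J|})$ over partitions of $Q$ into intervals. Then $\E Y(Q)\le0$, and $\E e^{uY(Q)}\le e^{u^2|Q|/2}$ for all $u\ge0$.
\end{lemma}

\begin{lemma}\label{lem:noise}
There is a constant $D$, depending only on $\eps$, such that the following holds with probability at least $3/4$. For every $t>h$ and every partition $J_1,\dots,J_m$ of $[1,t]$ into consecutive intervals,
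\[
\sum_{l\le m}F(J_l)\le D\Phi+\frac\beta\Delta\sum_{l<m}\ln^+\frac{|J_l|}\nu.
\]
\end{lemma}

Take $A=\max\{87,(D+19)/2\}$ and write $G_t=W(k^*,[1,t])$.

\paragraph{Regret in terms of epoch lengths.}
By (\ref{eq:ada}) and $v\le|E|/4$, every epoch or prefix of an epoch $E$ satisfies
\begin{equation}\label{eq:short}
W(E)\le\min\{|E|,\sqrt{\kappa|E|}+3\kappa\}\le4\sqrt{\kappa|E|}.
\end{equation}
Put $q_t=1-p_t(k^*)$. The variance in round $t$ is at most the second moment about $r_t(k^*)$, which is at most $q_t$. Using (\ref{eq:short}) if $|E|\le\nu$, and $2\sqrt{\kappa v}\le\Delta v/4+4\kappa/\Delta$ otherwise, we get
\[
W(E)\le\frac\Delta4\sum_{t\in E}q_t+7\phi(|E|).
\]
The increment $G_t-G_{t-1}$ lies in $[-q_t,q_t]$ and has conditional mean at least $\Delta q_t$. By Hoeffding's lemma, $\exp(\frac{\Delta^2}2\sum_{u\le t}q_u-\Delta G_t)$ is a supermartingale. Hence $M=\sup_{t\ge0}(\frac\Delta2\sum_{u\le t}q_u-G_t)$ satisfies $\PP\{M>x\}\le e^{-\Delta x}$. Summing over the epochs of $[1,t]$, the last one truncated at $t$, gives $G_t\le(M+G_t)/2+7\sum_E\phi(|E|)$. That is,
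\begin{equation}\label{eq:G}
G_t\le M+14\sum_E\phi(|E|).
\end{equation}

\paragraph{Early restarts.}
Suppose that a restart occurs after round $t$. Concatenate one witness from each epoch so far. This gives a partition of $[1,t]$ with $\sum_E\phi(|E|)\le\Phi$ and
\begin{equation}\label{eq:wit}
G_t+\sum_JX(J)>\sum_Ja(J)+\sum_{J\text{ not last in its epoch}}b(J).
\end{equation}
Let $n\le h$ be a power of two, and let $\Sigma_n$ be the sum of $\phi(|E|)$ over the epochs completed by round $n$. Apply (\ref{eq:wit}) at the last restart $t\le n$. We have $G_t\le4\Phi$ by (\ref{eq:short}), so Lemma~\ref{lem:low} and $b\ge0$ give
\[
(2A-5)\Phi\le2\sum_JZ(J)\le2Y([1,n])+84\Phi+84\phi(n).
\]
In the second inequality we added the piece $[t+1,n]$ to the partition. Since $A\ge87$, it follows that $84\Sigma_n\le2Y([1,n])+84\phi(n)$. This also holds when there is no restart, because $Y([1,n])\ge-42\phi(n)$. By Lemma~\ref{lem:Y},
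\[
\E\Sigma_n\le\phi(n).
\]
If $L\le h$, choose $n\in[L,2L)$. By (\ref{eq:short}), $\max_{t\le L}G_t\le4\Sigma_n+4\phi(n)$, and the theorem follows in this case.

\paragraph{Late restarts.}
Let the first \emph{phase} end at the first restart that occurs after a round $t>h$. If this $t$ is finite, all epochs of the phase but the last lie in $[1,h]$, and their pieces have $\ln^+(|J|/\nu)=0$. Thus (\ref{eq:G}), (\ref{eq:wit}) and Lemma~\ref{lem:low} give
\[
M+14\Phi+\sum_{l\le m}F(J_l)>(2A-1)\Phi+\frac\beta\Delta\sum_{l<m}\ln^+\frac{|J_l|}\nu.
\]
Here $\Phi\ge\phi(h)\ge1/(2\Delta)$ and $2A-1\ge D+18$. The inequality is therefore impossible when $M\le2/\Delta$ and the event of Lemma~\ref{lem:noise} holds. So the phase never ends with probability at least $3/4-e^{-2}>1/2$.

If the phase does end, it does so at a stopping time, and the process starts afresh with a new phase. The expected number of phases is at most $2$. Given that it starts, a phase contributes at most $\E\Sigma_h+\kappa/\Delta\le2\kappa/\Delta$ in expectation to $\sum_E\phi(|E|)$. By (\ref{eq:G}), $\E\sup_tG_t\le57\kappa/\Delta$. For $L>h$ this is at most $114\phi(L)$.

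\section{Proof of Lemma~\ref{lem:low}}

Let $\zeta=\phi(n)Z(J)/(\kappa n)$. Since $\kappa/\phi(n)=\max\{\Delta,\sqrt{\kappa/n}\}$, inequality (\ref{eq:lead}) gives $d(J)\le(1+\zeta)\kappa/\phi(n)$. Hence
\[
a(J)\ge\frac{A^2\phi(n)}{1+\zeta}\ge(2A-1-\zeta)\phi(n).
\]
The first claim follows from $\zeta\phi(n)=\min\{1,\nu/n\}Z(J)\le\omega(n)Z(J)$.

The second claim is trivial unless $x=n/\nu>1$. In that case $\zeta=Z(J)/(n\Delta)$ and $d(J)\le(1+\zeta)\Delta$. If $\zeta\le\delta$, the monotonicity of $b$ and the choice of $\delta$ give $b(J)\ge\beta\ln x/((1+\zeta)\Delta)$, and so
\[
b(J)\ge\frac{\beta\ln x}\Delta\Big(1-\frac\zeta\delta\Big)=\frac{\beta\ln x}\Delta-\frac{\beta\ln x}{\delta\kappa x}Z(J).
\]
If $\zeta>\delta$, this holds because the right side is negative. To finish, use $\beta\le1\le\kappa$ and $\ln x\le2x^{1/4}$.

\section{Proof of Lemma~\ref{lem:tail}}

Apply (\ref{eq:hoef}) on the range $n\le2\nu$, and on the ranges $2^j\nu<n\le2^{j+1}\nu$ for $j\ge1$, where $\omega(n)\le2^{-3j/4}$. For $y\ge2$ we get
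\[
\PP\{\Delta Z^*/\kappa>y\}\le e^{2\kappa}\sum_{j\ge0}e^{-2^{j/2}y^2\kappa/4}\le Ce^{\kappa(2-y^2/4)}.
\]
As $\kappa\ge1$, integration gives the second moment bound. It also gives $\E e^{u\Delta Z^*}\le e^{c(u)\kappa}$ for every $u>0$, with $c(u)$ depending only on $u$.

For $k\ne k^*$, the variable $y=r_t(k)-r_t(k^*)$ lies in $[-1,1]$ and has mean at most $-\Delta$. By convexity, for finite $u\in[0,\lambda(\Delta)]$,
\[
\E e^{uy}\le\frac{1-\Delta}2e^u+\frac{1+\Delta}2e^{-u}\le1.
\]
By (\ref{eq:theta}) and the maximal inequality for supermartingales, $X^*=\sup_nX([1,n])$ satisfies $\PP\{X^*>x\}\le Ke^{-(1+\eps/2)\theta x}$. Hence $\E e^{(1+\eps/4)\theta X^*}\le C_\eps K$. Now $F^*\le X^*+BZ^*$ and $\theta\le4\Delta/\eps$. H\"older's inequality with exponents $1+\eps/4$ and $1+4/\eps$ completes the proof.

\section{Proof of Lemma~\ref{lem:Y}}

Let $n=|Q|$. Let $Y_0(Q)$ be the maximum of $\sum_I(Z(I)-6\sqrt{\kappa|I|})$ over the partitions of $Q$ obtained by repeated halving. Any interval $J\subseteq Q$ is a disjoint union of intervals $I$ of the halving tree, with at most two of each length~\cite{dgs}. These satisfy $\sum_I\sqrt{|I|}\le7\sqrt{|J|}$. Since $Z$ is subadditive, $Y(Q)\le Y_0(Q)$.

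We show by induction that $\E Y_0(Q)\le-3\sqrt n$. For $n=1$ this follows from (\ref{eq:hoef}). Otherwise, let $Q'$ and $Q''$ be the halves of $Q$. Then
\[
Y_0(Q)=\max\{Z(Q)-6\sqrt{\kappa n},\ Y_0(Q')+Y_0(Q'')\}.
\]
Both entries have mean at most $-4\sqrt n$: the first by (\ref{eq:hoef}), and the second because $3\sqrt2>4$. Changing one reward vector changes each entry by at most $2$, so each has variance at most $n$. The expected positive part of its deviation from its mean is thus at most $\sqrt n/2$. Therefore $\E Y_0(Q)\le-4\sqrt n+\sqrt n$.

This proves $\E Y(Q)\le0$. The variable $Y(Q)$ also has differences bounded by $2$, so McDiarmid's bound on the moment generating function gives the second claim.

\section{Proof of Lemma~\ref{lem:noise}}

Divide time into cells $Q_j=[(j-1)h+1,jh]$. Given a partition of $[1,t]$, mark each cell that contains the first round of a piece. Let the marked cells have indices $1=j_1<\dots<j_q$. For $l<q$, let $H_l$ be the union of the $g_l=j_{l+1}-j_l-1$ cells between $Q_{j_l}$ and $Q_{j_{l+1}}$. We make three observations.

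\begin{enumerate}
\item[(i)] A piece meets at most two marked cells, those in which it starts and ends. Hence $\sum_l\sum_J\sqrt{\kappa|J\cap Q_{j_l}|}\le2\Phi$.
\item[(ii)] All marked cells but the last lie within $[1,t]$, so (i) gives $(q-1)\phi(h)\le2\Phi$. Also $\phi(h)\le\phi(t)\le\Phi$. Hence $q\phi(h)\le3\Phi$.
\item[(iii)] The set $H_l$ lies in the last piece that starts in $Q_{j_l}$. For $l<q$ these pieces are distinct, and none of them is $J_m$. If $g_l\ge1$, the piece has length at least $g_lh\ge(1+g_l)\nu/4$. Hence
\[
\sum_{l<q}\ln\frac{1+g_l}4\le\sum_{l<m}\ln^+\frac{|J_l|}\nu.
\]
\end{enumerate}

Cut the pieces at the borders of the marked cells. Within those cells use $F\le(B+1)Z$ and the definition of $Y$, completing the last cell with one extra interval if necessary. By (i) and $\phi(h)\le\Phi$,
\[
\sum_JF(J)\le126(B+1)\Phi+\Gamma,
\]
where
\[
\Gamma=(B+1)\sum_{l\le q}Y(Q_{j_l})+\sum_{l<q}F(H_l)+\sup_nF([j_qh+1,j_qh+n]).
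\]
The variable $\Gamma$ depends on the partition only through $(q,g_1,\dots,g_{q-1})$. When these are fixed, its terms involve disjoint sets of rounds and are independent. Each term involving $F$ is stochastically dominated by $F^*$, and $\theta^2h\le16\kappa/\eps^2$. Lemmas~\ref{lem:tail} and~\ref{lem:Y} therefore give $\E e^{\theta\Gamma}\le e^{C_\eps\kappa q}$.

We have $\theta\phi(h)\ge\kappa/2$. By Markov's inequality, a union bound and (\ref{eq:theta}), the probability that
\[
\Gamma>D'q\phi(h)+\frac\beta\Delta\sum_{l<q}\ln\frac{1+g_l}4
\]
for some $(q,g_1,\dots,g_{q-1})$ is at most
\[
\sum_{q\ge1}e^{(C_\eps-D'/2)\kappa q}\Big(16\sum_{g\ge0}(1+g)^{-1-\eps/4}\Big)^{q-1}.
\]
This is at most $1/4$ once $D'$ is large enough in terms of $\eps$. By (ii) and (iii), the lemma holds with $D=3D'+126(B+1)$.

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

Since $d([1,n])\ge\sqrt{\kappa/n}$, we always have $a([1,n])\le A^2\sqrt{\kappa n}$ and $b([1,n])\le(2+\ln\kappa)\sqrt{n/\kappa}\le2\sqrt{\kappa n}$. This settles the case $L\le\nu$.

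Let $L>\nu$, so that $\phi(L)=\kappa/\Delta$, and put $n_*=\nu\max\{4,(\Delta Z^*/(\delta\kappa))^4\}$. Lemma~\ref{lem:tail} gives $\E\sqrt{\kappa n_*}\le C_\eps\kappa/\Delta$, which accounts for all $n\le n_*$.

For $n_*<n\le L$ we have $Z([1,n])\le(n/\nu)^{3/4}Z^*\le\delta n\Delta$. By (\ref{eq:lead}), $d([1,n])\ge(1-\delta)\Delta\ge\sqrt{\kappa/n}$. Monotonicity now gives $a([1,n])\le2A^2\kappa/\Delta$ and
\[
b([1,n])\le\frac{\chi(\Delta)+3\eps/2}{1-\delta}\cdot\frac{2+\ln(L\Delta^2)}\Delta\le\frac{\chi(\Delta)+2\eps}\Delta\big(2+\ln(L\Delta^2)\big),
\]
where the last step uses $\delta\le\eps/8$. Both claims follow.

\section{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bounds.}
For $\Delta_i\ge\Delta$ we have $\chi(\Delta_i)\le\chi(\Delta)$ and
\[
\frac{\ln(1+L_i\Delta_i^2)}{\Delta_i}\le\frac{\ln(1+L_i\Delta^2)+2\ln(\Delta_i/\Delta)}{\Delta_i}\le\frac{\ln(1+L_i\Delta^2)+1}\Delta.
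\]
Theorem~\ref{thm:main} and Jensen's inequality then give
\[
R_T\le(N-1)\Big(\frac1{\lambda(\Delta)}+\frac{2\eps}\Delta\Big)\ln\Big(1+\frac{T\Delta^2}{N-1}\Big)+C_\eps\frac{N\ln K}\Delta.
\]
Also $R_T\le T$, and (\ref{eq:simple}) gives $R_T\le C\sqrt{NT\ln K}$. This proves the upper bound in (a). Since $\lambda(\Delta)\le\Delta/\chi(\Delta_0)$ and $\eps$ is arbitrary, it also proves the upper bound in (b).

For the lower bounds, fix an algorithm and assume without loss of generality that $\Delta_0\ge1/2$. We divide time into windows and choose the distributions one window at a time. Later choices do not affect the regret in earlier windows. Any leftover rounds continue the last segment.

\paragraph{The cost of identifying the best expert.}
Use $N$ windows of length $n=\lfloor T/N\rfloor$, and let $g=\max\{\Delta,\min\{1/2,\sqrt{\ln K/n}\}\}$. Under $P_0$, all rewards in the current window are independent Bernoulli variables with mean $(1-g)/2$. Under $P_k$, the mean of expert $k$ is raised to $(1+g)/2$.

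After $j$ rounds of the window, the likelihood ratio of $P_k$ to $P_0$ has second moment $(1+\rho)^j$ under $P_0$, where $\rho=4g^2/(1-g^2)$. If $j\le\ln K/(2\rho)$, then by Cauchy--Schwarz the next action $x$ satisfies
\[
\frac1K\sum_kP_k\{x=k\}\le\frac1K\sum_k\sqrt{e^{\rho j}P_0\{x=k\}}\le\sqrt{e^{\rho j}/K}\le2^{-1/4}.
\]
So some $P_k$ causes regret of order at least $\min\{ng,\ln K/g\}$ in the window. Summing over windows gives, for some $c=c(\Delta_0)>0$,
\begin{equation}\label{eq:lb1}
R^*\ge c\min\{T,\sqrt{NT\ln K},N\ln K/\Delta\}.
\end{equation}

\paragraph{The cost of locating the shifts.}
Use $N-1$ windows of length $n=\lfloor T/(N-1)\rfloor$, with at most one shift in each. In every round exactly one of the experts $1$ and $2$ receives reward $1$, and all other rewards are $0$. The rewarded expert is the currently best one with probability $(1+\Delta)/2$. A shift exchanges the roles of the two experts. Put
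\[
z=n\Delta^2,\quad\lambda=\lambda(\Delta),\quad\Lambda=\frac{\ln z}\lambda,\quad\gamma=(\ln z)^{-1/3},\quad\ell=\Big\lfloor\frac{(1-2\gamma)\Lambda}\Delta\Big\rfloor.
\]
As $z\to\infty$, uniformly in $\Delta\le\Delta_0$, we have $1\le\ell\le n$ and $\ell\Delta=(1-o(1))\Lambda$.

Let $k$ be the best expert on entering a window, and let $P$ be the law with no shift in it. If the regret in the window under $P$ is at least $\Lambda$, we make no shift. Otherwise $\sum_tP\{x_t\ne k\}\le\Lambda/\Delta\le\ln z/(2\Delta^2)$, where the sum is over the window. Disjoint slots of length $\ell$ cover at least half of the window. In one of them the average of $P\{x_t\ne k\}$ is therefore at most $\ln z/z$.

Shift at the start of that slot, and call the new law $P'$. Under $P'$, the log-likelihood ratio of the slot's rewards has mean $\ell\Delta\lambda\le(1-2\gamma)\ln z$ and variance $\ell\lambda^2(1-\Delta^2)\le2\ln z$. By Chebyshev's inequality, it exceeds $(1-\gamma)\ln z$ with probability at most $2\gamma$. Hence, for $t$ in the slot,
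\[
P'\{x_t\ne k\}\le2\gamma+z^{1-\gamma}P\{x_t\ne k\}.
\]
Each play of $k$ now costs $\Delta$, so the regret in the slot is at least $\ell\Delta(1-2\gamma-z^{-\gamma}\ln z)=(1-o(1))\Lambda$. Summing over windows,
\begin{equation}\label{eq:lb2}
R^*\ge(1-o(1))(N-1)\frac{\ln z}{\lambda(\Delta)}\qquad\text{as }z\to\infty.
\end{equation}
Since $z\ge T\Delta^2/(2N)$, this proves (b).

For (a), let $z_0=z_0(\Delta_0)$ be large. If $z\le\max\{z_0,K\}$, then $\ln(K+T\Delta^2/N)=O(\ln K)$ and (\ref{eq:lb1}) suffices. Otherwise $\ln(K+T\Delta^2/N)=O(\ln z)$ and (\ref{eq:lb2}) suffices.

\section{Proof of Theorem~\ref{thm:fast}}

Fix a segment of length $L$ and gap $\Delta$. All intervals below lie within it. We keep the notation of Appendix~\ref{app:stat} with $\eps=1/2$, except that $h$ is now the largest power of two not exceeding $\min\{L,\nu\}$. Put
\[
\Psi=\sqrt h\ln(2L/h)\le C\min\{\sqrt L,\ln(2+L\Delta^2)/\Delta\}.
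\]
We split the regret as in Section~\ref{sec:outline} and show that the segment is charged $O(\Psi)$. The \emph{cover} of an interval is the set of its maximal dyadic subintervals. It has at most two members of each length, and every dyadic partition of the interval refines it.

\paragraph{Crossing epochs.}
Replace each piece in the argument of Section~\ref{sec:outline} by its cover. The segment then pays at most $4\sum_n\max_{|I|=n}a(I)$, where $n$ runs over powers of two and $I$ over dyadic intervals. Since $a(I)\le A^2\sqrt{\kappa|I|}$, this is $O(\Psi)$ if $L\le\nu$.

If $L>\nu$, let $n_*$ be the largest length of a dyadic $I$ with $Z(I)>|I|\Delta/2$, or $0$ if there is none. With $n_1=8\ln(2L/h)/\Delta^2$, inequality (\ref{eq:hoef}) gives
\[
\E n_*\le n_1+4L\sum_{n=2^j>n_1}e^{-n\Delta^2/8}\le n_1+4h.
\]
The lengths up to $\max\{n_*,h\}$ contribute $O(\sqrt{n_*+h})$. There are at most $\log_2(L/h)$ other lengths, and by (\ref{eq:lead}) each contributes $O(1/\Delta)$. The expected total is $O(\Psi)$.

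\paragraph{A noise bound.}
Let $F_1(J)=X(J)+\omega(|J|)Z(J)$ and $u=1/(2\sqrt h)$. Then $\E e^{uF_1(J)}\le C$ for every $J$. If $L\le\nu$, this follows from (\ref{eq:hoef}) and $|J|<2h$. Otherwise it follows from Lemma~\ref{lem:tail} and $u\le\Delta\le\theta$.

Let $D_1$ be a large universal constant. For dyadic $I$, let $V(I)$ be the maximum of $\sum_J(F_1(J)-D_1\phi(|J|))$ over dyadic partitions of $I$. If $|I|\le h$, then $V(I)\le2Y(I)-(D_1-84)\phi(|I|)$. By Lemma~\ref{lem:Y}, $\E e^{uV(I)}\le1/2$ when $|I|=h$. The same holds for longer $I$ by induction: a partition either keeps $I$ whole or partitions its two independent halves, so
\[
\E e^{uV(I)}\le Ce^{-D_1/2}+1/4\le1/2.
\]

Let $\Xi$ be the positive part of the maximum of $\sum_J(F_1(J)-D_1\phi(|J|))$ over all dyadic partitions of all intervals. Each such sum is at most the sum of $V$ over a cover. The members of a cover that have length at least $h$ form one of at most $1+(L/h)^2$ families. For each family, independence gives $\E e^{u\sum_IV(I)}\le1$. For each shorter length $n$, Lemma~\ref{lem:Y} gives $\E\max_{|I|=n}Y(I)^+\le\sqrt{2n\ln(1+L/n)}$. Hence
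\[
\E\Xi\le\frac1u\ln\big(1+(L/h)^2\big)+4\sum_{n=2^j<h}\sqrt{2n\ln(1+L/n)}=O(\Psi).
\]

\paragraph{Inner epochs.}
Count time from the first epoch start in the segment. Inequality (\ref{eq:G}) holds for any restart rule, and if $L\le\nu$ it holds with $M=0$ by (\ref{eq:short}). In either case $\E M=O(\Psi)$. Concatenate the witnesses of the completed inner epochs, if there are any. By (\ref{eq:G}) and Lemma~\ref{lem:low},
\[
(2A-1)\Phi\le M+14\Phi+\sum_JF_1(J)\le M+\Xi+(14+D_1)\Phi.
\]
With $A=8+D_1/2$ this gives $\Phi\le M+\Xi$. Allowing for one unfinished epoch, (\ref{eq:G}) bounds the regret of the inner epochs by $15M+14\Xi+14\phi(L)$. Its expectation is $O(\Psi)$.

\section{Proof of Proposition~\ref{prop:both}}

By (\ref{eq:ada}), the combination earns at most $\sqrt T+3$ less than RESET. Since $\sqrt T\le\sum_l\sqrt{|J_l|}$, the adversarial claim follows from the bound $O(\sum_l\sqrt{|J_l|\ln K})$ for RESET with Hedge as its base learner~\cite[Theorem 2.2]{reset}. (RESET is given the horizon.)

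On a stochastic instance, let $\bar p_t$ be the combined distribution and let $\bar R_i$ be its pseudo-regret on $\T_i$. In a round $t\in\T_i$, the variance of the outer AdaHedge is at most the second moment about $r_t(k_i^*)$, and hence at most $1-\bar p_t(k_i^*)$. Its expected sum $v_i$ over $\T_i$ is therefore at most $\min\{L_i,\bar R_i/\Delta_i\}$. Let $R_T$ be the regret of HUB. By (\ref{eq:ada}) and Jensen's inequality,
\[
\sum_i\bar R_i\le R_T+3+2\sum_i\sqrt{v_i}\le R_T+3+\eps\sum_i\bar R_i+\sum_i\min\Big\{2\sqrt{L_i},\frac1{\eps\Delta_i}\Big\}.
\]
Rearranging proves the claim.

\section{Proof of Proposition~\ref{prop:ftbi}}

For each dyadic interval containing the current round, FTBI gives expert $k$ a weight equal to the sum of $r_t(k)-r_t(x_t)$ over the past rounds of that interval. It plays an expert holding the largest weight. We use deterministic rewards, giving $1$ to one expert and $0$ to the other.

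Let $2^j$ be the least power of two that is at least $2n^2+3n$, and reward expert $1$ in rounds $[1,2^j-1]$. The remaining $2n^2+3n$ rounds lie in $I=[2^j,2^{j+1}-1]$, and every interval active during them is contained in $I$.

For $2n$ rounds, reward the expert that FTBI does not play. No weight decreases in these rounds, so each expert has its largest weight on $I$. Each round raises the smaller of these two weights by one, and both end at $n$. We have reached a state $(*)$: expert $1$ has weight at least $n$ on $I$, and every weight of expert $2$ is at most $n$.

From $(*)$, reward expert $1$ for $n+1$ rounds. After the first of them, expert $1$ is strictly ahead whichever expert was played. FTBI plays it in the next $n$ rounds, after which all weights of expert $2$ are at most $0$. Then reward expert $2$ for $n$ rounds. Before each of them its weights are at most $n-1$, so FTBI keeps playing expert $1$. This costs regret $n$ and restores $(*)$.

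Repeating this cycle $n$ times gives $R_T\ge n^2$, with $N\le1+2n+2n$ and $T\le3(2n^2+3n)\le15n^2$.

\end{document}
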